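# The Price of Clustering Processes Online

Claude

*Autonomous unpublished manuscript*

**Abstract**

Infinitely many arbitrarily dependent sequences, each generated by one of $k$ unknown stationary ergodic processes, can be clustered consistently online when $k$ is known. We study which worst-case finite-time guarantees are possible in this problem. The guarantees bound the probability of misclustering the first $N$ sequences in terms of the index $m$ by which all $k$ processes have appeared, their separation $\delta$, and a moment or tail condition on the sampling error. Fix a time in a deterministic schedule at which all observed sequences have length at least $n$. We show that every algorithm is then matched by a simple threshold rule, up to constant factors in the risk and the parameters, simultaneously for all such conditions at scales above $n^{-1/2}$. Sharp rates follow for fixed $k$. If the mean sampling error is $r$, an online rule has error $O((N+m)r/\delta)$. No algorithm whose error is $O(r/\delta)$ for each fixed $N$ and $m$ can improve this order, although $\sqrt{Nm}\,r/\delta$ is attainable for $N\le m$ when $m$ is known. No single online algorithm matches the offline algorithm under moment conditions of two different orders.

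## 1 Introduction

This work concerns the limits of online time-series clustering in the model of Khaleghi, Ryabko, Mary and Preux [1]. A learner watches a growing collection of growing sequences. Each is generated by one of $k$ unknown stationary ergodic distributions, and the sequences may depend on one another in any way. The learner knows $k$ and must group the sequences by distribution. The algorithm of [1] does so in the limit: almost surely, every fixed set of sequences is eventually clustered correctly.

The learner does not know the index $m$ by which all $k$ distributions have appeared. If it did, it could run an offline algorithm on a fixed prefix of the collection. In [1] this difficulty is met by combining all prefixes, with weights $j^{-2}$ that favour early ones.

**Motivation.** Consistency does not distinguish between choices of weights, and it does not say whether a different kind of algorithm could do better. Yet the weights govern the accuracy that the analysis requires. If the distributions are $\delta$ apart, the proof in [1] asks roughly the first $m^2/\delta^2$ sequences to be within order $\delta^2/m^2$ of their distributions. Offline, it is enough that the sequences being clustered are within $\delta/4$. We ask how much of this loss is inherent.

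**Results.** We measure an algorithm by its worst-case probability of misclustering the first $N$ sequences. The worst case is over sources with given $m$ and $\delta$ whose sampling error $e$ satisfies $E\psi(e)\le1$, where $\psi$ is any non-decreasing function. Constants may depend on $k$.

We introduce a family of threshold rules that use $O(k)$ distance evaluations per observed sequence. Their error has an explicit bound, valid even when the arrival of data depends on the data (Theorem 3.1).

Our main result is a converse (Theorem 3.2). At a fixed time of a deterministic schedule, with all observed lengths at least $n$, every algorithm is matched by one threshold rule up to constant factors in the risk and the parameters. The same rule works for all $N$ and $m$ within the observed range, and all $\delta$ and $\psi$ above the resolution $n^{-1/2}$.

The following rates result. Here $r$ is the mean sampling error.

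- Error $O((N+m)r/\delta)$ is attainable. This is optimal among algorithms whose error is $O(r/\delta)$ for each fixed $N$ and $m$. If $m\ge N$ is known, the optimal order is $\sqrt{Nm}\,r/\delta$.
- For $\alpha\ge1$, a bound $C_Nm^\beta r/\delta^\alpha$ is attainable for all $N$ and $m$ if and only if $\alpha\beta\ge1$.
- The offline rate can be matched online under a moment condition of any one order, but not under two orders at once.
- An algorithm with the optimal dependence on $m$ can be misled by short sequences as late as position of order $1/\delta$. Our rule is unaffected by sequences beyond this order.

The lower bounds are worst-case statements, and they use the dependence between sequences that the model allows.

**Related work.** The offline problem is due to Ryabko [3], who also gave error bounds under known mixing rates. The online results of [1], of its journal version [2], and of later work [4, 5] are asymptotic. No rate can hold uniformly over all stationary ergodic processes [4, 6], which is why our bounds involve the sampling error. We know of no earlier lower bound on the cost of not knowing $m$. Sharp online bounds exist for different problems, such as clustering the observations of one Gaussian hidden Markov chain [9] and no-substitution $k$-means [10].

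Several ideas are borrowed. Scoring a prefix by the separation of its $k$ centres comes from [1]. We combine it with farthest-point traversal [13] and the leader algorithm [14]. Ergodic processes that imitate other processes for a long time underlie the impossibility results of [7, 8]. Theorem 3.2 is an approximate complete class theorem in the sense of Wald [16], and its consequences resemble the price of adaptation in nonparametric estimation [11, 12].

**Outline.** Section 2 sets up the problem. Section 3 states and proves the main results. Section 4 derives the sharp rates, and Section 5 lists open questions.

## 2 Preliminaries

**Notation.** Let $B^{u,l}$ be the partition of $\mathbb R^u$ into dyadic cubes of side $2^{-l}$. For a finite sequence $\mathbf x$ and $B\in B^{u,l}$, let $\nu(\mathbf x,B)$ be the fraction of the length-$u$ windows of $\mathbf x$ that lie in $B$, or $0$ if there are no such windows. For a function $f$ on cubes put
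$$\|f\|:=\sum_{u,l\ge1}2^{-u-l}\sum_{B\in B^{u,l}}|f(B)|.$$
The distributional distance and its estimates are
$$d(\rho,\rho')=\|\rho-\rho'\|,\qquad \hat d(\mathbf x,\rho)=\|\nu(\mathbf x,\cdot)-\rho\|,\qquad \hat d(\mathbf x,\mathbf y)=\|\nu(\mathbf x,\cdot)-\nu(\mathbf y,\cdot)\|.$$
They obey the triangle inequality and are at most $2$. If $X$ has a stationary ergodic law $\rho$, then $\hat d(X_{1..n},\rho)\to0$ almost surely [3, 2].

**Online Clustering Protocol.** Fix $k\ge2$. A *source* is the distribution of an infinite matrix whose rows $X^1,X^2,\dots$ have stationary ergodic laws $\rho^1,\rho^2,\dots$, exactly $k$ of which are distinct. Two rows belong to the same true cluster if their laws agree. The first row of a cluster is its *founder*, and $s(i)$ is the founder of the cluster of row $i$. The *separation* of the source is the least distance between two of its $k$ laws.

At time $t$ the first $N(t)$ rows are observed, row $i$ up to length $n_i(t)$. This *schedule* is non-decreasing in $t$, and $N(t)$ and every $n_i(t)$ tend to infinity. An algorithm, possibly randomized, outputs a partition of $1..N(t)$ into any number of blocks. It is *consistent* if for every source and every $N$, almost surely, its output on $1..N$ is correct from some time on.

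The *sampling error* of row $i$ from length $n$ on is
$$e_i(n):=\sup_{n'\ge n}\hat d(X^i_{1..n'},\rho^i).$$
It tends to $0$ almost surely, and its law depends only on the cluster of row $i$.

**Definition 2.1 (Classes of sources).** *A gauge is a non-decreasing function $\psi:[0,\infty)\to[0,\infty)$. The class $\mathcal S_n(m,\delta,\psi)$ consists of the sources with all founders in $1..m$, separation at least $\delta$, and $E\psi(e_i(n))\le1$ for every $i$.*

For example, $\psi_{q,r}(x):=(x/r)^q$ expresses a moment bound, $e^{(x/r)^2}-1$ a sub-Gaussian bound, and $\mathbb I\{x>\lambda\}/p$ a bound on one tail probability.

**Definition 2.2 (Risk).** *Fix a deterministic schedule, a time $t$, and an integer $n$ not exceeding any observed length. For $N\le N(t)$, the risk $R_A(N,m,\delta,\psi)$ of an algorithm $A$ is the supremum over $\mathcal S_n(m,\delta,\psi)$ of the probability that its output at time $t$ is wrong on $1..N$.*

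The risk is non-decreasing in $N$ and $m$ and non-increasing in $\delta$.

**Offline Clustering Algorithm.** Given finitely many sequences, farthest-point traversal takes the first as centre $c_1$. For $j=2..k$ it takes as $c_j$ a sequence farthest in $\hat d$ from $\{c_1,\dots,c_{j-1}\}$. Call the distance $\gamma$ from $c_k$ to $\{c_1,\dots,c_{k-1}\}$ the *spread*. By construction, the $k$ centres are pairwise at least $\gamma$ apart, and every sequence is within $\gamma$ of one of the first $k-1$ centres.

The algorithm of [3] assigns each sequence to its nearest centre. On the first $N\ge m$ rows it is correct whenever their errors are below $\delta/4$. Its risk is therefore at most
$$N/\psi(\delta/4)\qquad\text{for every gauge }\psi. \tag{1}$$

## 3 Theoretical Results

Let $\mathcal D:=\{4k,8k,16k,\dots\}$, and let $\langle i\rangle$ be the least element of $\mathcal D$ that is at least $i$. The letters $I$ and $M$ always range over $\mathcal D$.

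A *table* is a family of non-decreasing functions $\Theta_{I,M}:[0,2]\to[0,\infty)$ with $\Theta_{I,M}(g)\le g/8$. The entry $\Theta_{I,M}(g)$ is the largest gap at a row near position $I$ that is dismissed as noise once the first $M$ rows have spread $g$.

> **Algorithm 1** Threshold rule with table $\Theta$, at time $t$
>
> 1. For each $M\le\langle N(t)\rangle$, compute the spread $\gamma_M$ of the first $\min(M,N(t))$ rows.
> 2. For each $I\le\langle N(t)\rangle$, set $\theta_I\leftarrow\max_{M\le\langle N(t)\rangle}\Theta_{I,M}(\gamma_M)$.
> 3. Make row 1 a leader. For $i=2..N(t)$, make row $i$ a leader if there are fewer than $k$ leaders and its distance to each exceeds $\theta_{\langle i\rangle}$. Otherwise attach it to the nearest leader.
> 4. Output one cluster for each leader.

Given $N,m,\delta,\psi$, define
$$\tau_I:=\tfrac12\Theta_{I,\langle m\rangle}(\delta/4),\qquad G_{I,M}:=\inf\{g\in[0,2]:\Theta_{I,M}(g)\ge\delta/2\},$$
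where $\inf\emptyset=\infty$. Call $(I,M)$ *active* if $I\le\langle\min(N,m)\rangle$ and $G_{I,M}<\infty$. With the convention $1/0=\infty$, put
$$V_\Theta(N,m,\delta,\psi):=\max\Big\{\max_{I\le\langle N\rangle}\frac{I}{\psi(\tau_I)},\ \sup_{(I,M)\text{ active}}\frac{M}{\psi(G_{I,M}/4)}\Big\}. \tag{2}$$
The *horizon* $J$ is the supremum of $N$, $m$ and all $M$ that occur in an active pair.

**Theorem 3.1** ***i.*** *Let the source lie in $\mathcal S_n(m,\delta,\psi)$, and let the schedule depend on the data in any way. With probability at least $1-(k+1)^2V_\Theta(N,m,\delta,\psi)$, Algorithm 1 is correct on $1..N$ at every time at which $N(t)\ge\max(N,m)$ and all observed rows of index at most $J$ have length at least $n$.*

***ii.*** *Algorithm 1 evaluates $\hat d$ at most $4kN(t)$ times at time $t$. It is consistent if $\Theta_{I,M}(g)>0$ for all $g>0$ and $\lim_{M\to\infty}\Theta_{I,M}(2)=0$ for every $I$.*

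Write $R_\Theta$ for the risk of Algorithm 1.

**Theorem 3.2** *Fix a deterministic schedule and a time $t$ at which all observed rows have length at least $n$. For every algorithm $A$ there is a table $\Theta$ such that*
$$\frac{R_\Theta(N,m,\delta,\psi)}{(k+1)^2}\ \le\ \min\{1,V_\Theta(N,m,\delta,\psi)\}\ \le\ 256\,R_A\big(\langle N\rangle,\langle m\rangle,\delta/8,\psi(\cdot/48)\big).$$
*This holds simultaneously for all $N$ with $\langle N\rangle\le N(t)$, all $m\in k..N(t)$, all $\delta\in[256/\sqrt n,2]$, and all gauges with $\psi(2/\sqrt n)\le1/2$. The table may depend on the schedule, $t$ and $n$.*

Within this range and up to the stated constants, a guarantee is therefore attainable exactly when it is implied by (2) for some table. The lower bound uses only jointly stationary ergodic sources over the alphabet $0..k-1$.

Before the proofs we explain the two terms of (2). Suppose that one cluster remains to be found. An early row, near position $I$, stands at distance $\varepsilon$ from the bulk of the data. A late row, near position $M$, stands at distance $g$. One of the two gaps must be noise.

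An algorithm that trusts the early gap fails whenever one of about $I$ rows deviates by $\varepsilon$, which can have probability $I/\psi(\varepsilon)$. An algorithm that dismisses it fails whenever one of about $M$ rows deviates by $g$, which can have probability $M/\psi(g)$. We construct sources on which the two situations produce identical data. Recording the choices that $A$ makes on these data gives a table, and Theorem 3.1 shows that these choices suffice to handle every other source as well.

### 3.1 Proofs

The first proposition uses the fact that the rows have only $k$ laws. It is the reason why (2) is a maximum and not a sum.

**Proposition 3.1** *Let $Y_1,Y_2,\ldots\ge0$ be random variables with at most $k$ distinct laws and $E\psi(Y_l)\le1$. Let $V<\infty$, and let $\lambda_M\in[0,\infty]$ satisfy $M\le V\psi(\lambda_M)$ whenever $\lambda_M<\infty$. Then*
$$P\big(Y_l\ge\lambda_M\text{ for some }M\text{ and some }l\le M\big)\le kV.$$

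**Proof** Put $\varphi(x):=\sup\{M:\lambda_M\le x\}$, with $\sup\emptyset=0$. Then $\varphi\le V\psi$. The event implies $\varphi(Y_l)\ge l$ for some $l$. Let $Y^{(1)},\dots,Y^{(k)}$ represent the laws. Then
$$\sum_lP(\varphi(Y_l)\ge l)\le\sum_{c=1}^k\sum_lP(\varphi(Y^{(c)})\ge l)=\sum_{c=1}^kE\varphi(Y^{(c)})\le kV.\qquad\square$$

**Proof of Theorem 3.1** **i.** Write $e_l=e_l(n)$ and $V=V_\Theta(N,m,\delta,\psi)$, which we may assume finite. Note that $\tau_I\le\delta/64$. Consider three conditions:

- (C1) $e_s<\delta/4$ for every founder $s$.
- (C2) $e_l<\tau_I$ and $e_{s(l)}<\tau_I$ whenever $l\le I\le\langle N\rangle$.
- (C3) $e_l<G_{\langle s\rangle,M}/4$ whenever $s\le N$ is a founder and $l\le M$.

By Markov's inequality, (C1) fails with probability at most $k/\psi(\delta/4)\le k/\psi(\tau_{4k})\le V$. Proposition 3.1, applied to $(e_l)$ and to $(e_{s(l)})$, shows that (C2) fails with probability at most $2kV$. A founder $s\le N$ has $\langle s\rangle\le\langle\min(N,m)\rangle$, so one application for each founder shows that (C3) fails with probability at most $k^2V$. The total is $(k+1)^2V$. None of these events involves the schedule.

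Assume (C1)–(C3), and take a time as in the statement. Let $\delta_0\ge\delta$ be the separation.

*The thresholds are large enough.* By (C1) the founders are pairwise more than $\delta/2$ apart in $\hat d$. In the traversal that defines $\gamma_{\langle m\rangle}$, two of them are within $\gamma_{\langle m\rangle}$ of the same centre. So $\gamma_{\langle m\rangle}\ge\delta/4$, and
$$\theta_I\ge2\tau_I\quad\text{for all }I\le\langle N\rangle. \tag{3}$$

*The thresholds are small enough.* We claim that
$$\theta_{\langle s\rangle}<\delta_0/2\quad\text{for every founder }s\le N. \tag{4}$$
Otherwise $\Theta_{\langle s\rangle,M}(\gamma_M)\ge\delta_0/2$ for some $M$. Then $\gamma_M\ge4\delta_0$ and $\gamma_M\ge G_{\langle s\rangle,M}$. In particular $M\le J$, so the observed rows in $1..M$ have length at least $n$.

Among the $k$ centres that define $\gamma_M$, either two have the same law or all $k$ laws occur. In both cases two centres have laws at distance at most $\delta_0$. Hence $\gamma_M\le\delta_0+2\max_{l\le M}e_l$, and
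$$\max_{l\le M}e_l\ge3\gamma_M/8\ge G_{\langle s\rangle,M}/4.$$
This contradicts (C3).

*The first $N$ rows are placed correctly.* Suppose that the rows before $i\le N$ have been placed correctly, with the founders as leaders. If $i$ is a founder, there are fewer than $k$ leaders. Its distance to each exceeds $\delta_0-\delta/2\ge\delta_0/2$, so by (4) it becomes a leader.

If $i$ is not a founder, its distance to $s(i)$ is below $2\tau_{\langle i\rangle}$, so by (3) it does not become a leader. That distance is at most $\delta/32$, while its distance to any other leader exceeds $\delta-\delta/4-\delta/64$. So it joins $s(i)$.

**ii.** Step 1 uses at most $(k-1)\sum_{M\le\langle N(t)\rangle}\min(M,N(t))\le3kN(t)$ evaluations, and step 3 at most $kN(t)$.

For consistency, take the true $m$ and $\delta$ of the source. The assumptions give $\tau_I>0$ and $J<\infty$, and always $G_{I,M}\ge4\delta$. So (C1)–(C3) bound finitely many errors by positive constants, and almost surely they hold for some $n$. Eventually the first $J$ rows all have length at least $n$, and the argument of part i applies. $\square$

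We turn to the lower bound. Fix the schedule, $t$ and $n$. We may assume $n\ge2^{14}$, since otherwise Theorem 3.2 is vacuous. Let $L$ be the largest power of two with $L^2\le n$, and put
$$\eta:=32/L<64/\sqrt n,\qquad\Lambda:=\{\text{powers of two in }[\eta,1/2]\}.$$
For $|a|\in\Lambda\cup\{0\}$, the *cell* $C(a)$ is the word consisting of $(1/2+a)L$ ones followed by $(1/2-a)L$ zeros.

For distinct $i,j\ge k$ and $a,g\in\Lambda$, the *template* $\mathbf Y(i,a;j,g)$ is the following random matrix. Rows $2,\dots,k-1$ are constant, with values $2,\dots,k-1$. Row $i$ repeats $C(a)$, row $j$ repeats $C(g)$, and all other rows repeat $C(0)$. All rows are shifted by one phase, uniform on $0..L-1$.

The next proposition says that row $i$ of a template can be a forgery.

**Proposition 3.2** *Let $j\ge k$, and let $B$ be a finite non-empty set of indices at least $k$, with $j\notin B$. Let $\ell\ge n$ bound the observed lengths of the rows in $B$. Let $a,g\in\Lambda$ and $0<p\le1/(2|B|)$. There is a source with the following properties.*

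1. *Its clusters are $\{2\},\dots,\{k-1\}$, $\{j\}$, and the set of remaining rows. Its separation is at least $g$.*
2. *For every row, $P(e(n)>\eta)\le2p$. Moreover $e(n)\le3a$ and $e(4\ell L)\le\eta$ surely.*
3. *There are disjoint events $F_i$, $i\in B$, each of probability $p/8$, such that given $F_i$ the data at time $t$ are distributed as under $\mathbf Y(i,a;j,g)$.*

*Also, every row of a template has $e(n)\le\eta$ surely.*

**Proof** *Construction.* Let $h:=2\lceil\ell/L\rceil$, so that $2\ell\le hL\le4\ell$. A *stretch* of level $b\in\{0,a\}$ is the word
$$\big(C(b)^h\,C(-b)^h\big)^v,$$
where powers denote repetition. Choose $v$ even and so large that the stretch length $S=2hLv$ is at least $4\ell L$ and at least twice every observed length.

Let $Z_0,Z_1,\dots$ be i.i.d. Each takes every value in $B\cup\{*\}$ with probability $p$, and a blank value otherwise. Rows $2,\dots,k-1$ are constant as in the template, and row $j$ repeats $C(g)$.

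Each remaining row $i$, called a *bulk* row, is a concatenation of stretches numbered $0,1,\dots$. Its stretch $s$ has level $a$ if $Z_s=i$, or if $i\notin B$ and $Z_s=*$. Otherwise it has level $0$. Finally, delete the first $U$ symbols of every row, where $U$ is uniform on $0..S-1$ and independent of the $Z_s$.

The matrix is a concatenation of i.i.d. blocks of length $S$ with a uniformly random start. Such a process is stationary and ergodic [15, Ch. I]. In every bulk row the levels are i.i.d. and equal $a$ with probability $p$, so all bulk rows have the same law.

*Property 1.* The symbol 1 has probability $1/2$ in the bulk and $1/2+g$ in row $j$. The terms with $u=1$ therefore give distance at least $g$. Each constant row is at distance 2 from all other rows.

*Property 2.* Let $\mu_f$ give mass $f$ to the all-one sequence and $1-f$ to the all-zero sequence. Then $\|\mu_f-\mu_{f'}\|=2|f-f'|$. Let $\mathbf x$ be a binary word of length $n'$ with $c$ runs and frequency of ones $f$. We claim that for every $u$,
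$$\sum_{y\in\{0,1\}^u}|\nu(\mathbf x,y)-\mu_f(y)|\le\frac{2c(u-1)}{n'}.$$
If $u>n'$, the left side is 1 and the claim holds. Otherwise, normalizing the counts by $n'$ instead of $n'-u+1$ changes $\nu$ by $(u-1)/n'$ in total. Now replace the window at each position by the constant word with the same first symbol. This alters at most $(c-1)(u-1)$ windows, at a cost of $2/n'$ each. Adding the constant words for the last $u-1$ positions costs $(u-1)/n'$ and yields $\mu_f$. The claim follows.

Since $\sum_u2^{-u}(u-1)=1$, we obtain $\hat d(\mathbf x,\mu_f)\le2c/n'$. A word of length $n'\ge L^2$ cut from a concatenation of cells has $c\le2n'/L+4$, so $\hat d(\mathbf x,\mu_f)\le8/L$. Letting $n'\to\infty$ gives $\|\rho-\mu_{f_\rho}\|\le8/L$, where $\rho$ is the law of the row and $f_\rho$ is its probability of a one. Hence every prefix $\mathbf x$ of length $n'\ge n$ of a binary row satisfies
$$\hat d(\mathbf x,\rho)\le16/L+2|f-f_\rho|. \tag{5}$$

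A row that repeats one cell has $|f-f_\rho|\le L/n'\le1/L$, so $e(n)\le\eta$. A constant row has $e(n)=2^{-n}\le\eta$. This covers the templates and all rows outside the bulk.

For a bulk row $f_\rho=1/2$. Define the excess of a word as its number of ones minus half its length. The word $C(b)^hC(-b)^h$ has excess zero, so its prefixes have excess at most $hL/2$ in absolute value. Any window of the row thus has excess at most $hL\le4\ell$ in absolute value. If $n'\ge4\ell L$, then $|f-1/2|\le1/L$, and (5) is at most $\eta$.

If $n\le n'<4\ell L$, the prefix lies within stretches 0 and 1. Let $b$ be the larger of their levels. The prefix consists of whole cells and at most two partial cells, so $|f-1/2|\le b+L/n'\le b+1/L$. Then (5) is at most $2b+\eta\le3a$. Finally, $b\ne0$ with probability at most $2p$.

*Property 3.* Let
$$F:=\{U<S/2\ \text{ and }\ (U\bmod 2hL)<hL/2\},\qquad F_i:=F\cap\{Z_0=i\}.$$
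Since $h$ and $v$ are even, $P(F)=1/8$, and $U\bmod L$ is uniform given $F$. On $F$ all observed symbols lie in stretch 0. On $F_i$ the observed part of row $i$ lies within one copy of $C(a)^h$, and all other bulk rows have level 0 in that stretch. So the data are those of the template with phase $U\bmod L$. $\square$

Let $O_I$ be the set of odd integers in $(I/2,I]$, and $E_M$ the set of even integers in $(M/2,M]$. These sets are disjoint, lie above $2k$, and have sizes $I/4$ and $M/4$.

For $I\le N(t)$ and $\varepsilon,g\in\Lambda$, draw $i\in O_I$ and $j\in E_M$ uniformly and independently. Let $\pi(I,\varepsilon;M,g)$ be the probability that $A$ puts rows 1 and $i$ together at time $t$ when run on $\mathbf Y(i,\varepsilon;j,g)$. Row $j$ need not have been observed.

**Proposition 3.3** *Let $I\le N(t)$ and $\varepsilon,g\in\Lambda$. For every gauge with $\psi(\eta)\le1/2$:*

*(a) If $\pi(I,\varepsilon;M,g)\le1/2$, then $R_A(I,M,g,\psi)\ge\frac1{256}\min\{1,I/\psi(3\varepsilon)\}$.*

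*(b) If $\pi(I,\varepsilon;M,g)>1/2$, then $R_A(I,I,\varepsilon,\psi)\ge\frac1{256}\min\{1,M/\psi(3g)\}$.*

*(c) In all cases, $R_A(I,4k,g,\psi)\ge\frac1{256}\min\{1,I/\psi(3g)\}$.*

**Proof** (a) There is a $j\in E_M$ for which $A$ separates rows 1 and $i$ with probability at least $1/2$, on average over $i\in O_I$. Apply Proposition 3.2 with this $j$, with $B=O_I$ and with $a=\varepsilon$. In the resulting source every $i\in B$ is in the cluster of row 1. By property 3,
$$P(A\text{ is wrong on }1..I)\ge p|B|/16. \tag{6}$$
Take $p=\min\{1/(2|B|),\,1/(4\psi(3a))\}$. By property 2,
$$E\psi(e(n))\le\psi(\eta)+2p\,\psi(3a)\le1,$$
so the source lies in $\mathcal S_n(M,g,\psi)$. Since $|B|=I/4$, (6) gives the bound.

(b) There is an $i\in O_I$ for which $A$ puts rows 1 and $i$ together with probability above $1/2$, on average over $j\in E_M$. Apply Proposition 3.2 with the roles exchanged: the singleton cluster is $\{i\}$ at level $\varepsilon$, and $B=E_M$, $a=g$. All founders now lie in $1..I$, and putting rows 1 and $i$ together is an error. So (6) holds again, and the same choice of $p$ gives the bound.

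(c) If $\pi(I,g;4k,g)\le1/2$, use (a). Otherwise there are $i\in O_I$ and $j\in E_{4k}$ such that $A$ puts rows 1 and $i$ of $\mathbf Y(i,g;j,g)$ together with probability above $1/2$. This template is itself a source in $\mathcal S_n(4k,g,\psi)$, with $\{i,j\}$ as one cluster. So the risk exceeds $1/2$. $\square$

**Proof of Theorem 3.2** The first inequality follows from Theorem 3.1. For the second, define for $I\le N(t)$ and $g\in\Lambda$
$$T_{I,M}(g):=\min\{\varepsilon\in\Lambda:\pi(I,\varepsilon;M,g)\le1/2\},$$
$$\Theta_{I,M}(x):=\max\big\{\min(T_{I,M}(g),\,g/8):\ g\in\Lambda,\ g\le x\big\},$$
with $\min\emptyset=\infty$ and $\max\emptyset=0$. For $I>N(t)$ put $\Theta_{I,M}=0$. This is a table, and it does not depend on $N,m,\delta,\psi$.

Now fix these four parameters. Put $\psi':=\psi(\cdot/48)$, so that $\psi'(\eta)\le\psi(2/\sqrt n)\le1/2$. Put $R:=R_A(\langle N\rangle,\langle m\rangle,\delta/8,\psi')$. Since $\eta\le\delta/4\le1/2$, there is a $g_*\in\Lambda$ with $\delta/8<g_*\le\delta/4$. We bound each term of (2), using the monotonicity of the risk.

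*First terms.* Let $I\le\langle N\rangle$ and $T:=T_{I,\langle m\rangle}(g_*)$. Then $\tau_I\ge\frac12\min(T,g_*/8)$.

If $T\le g_*/8$, then $\psi'(3T)=\psi(T/16)\le\psi(\tau_I)$, and we apply Proposition 3.3(a) to $(I,T;\langle m\rangle,g_*)$. If $T>g_*/8$, then $\psi'(3g_*)=\psi(g_*/16)\le\psi(\tau_I)$, and we apply (c) with $g=g_*$. Either way,
$$256R\ge\min\{1,I/\psi(\tau_I)\}.$$

*Second terms.* Let $(I,M)$ be active and $G:=G_{I,M}$. By the definition of $\Theta$, we have $G\in\Lambda$ and $T_{I,M}(G)\ge\delta/2>g_*$. Hence $\pi(I,g_*;M,G)>1/2$. Moreover $I\le\langle N\rangle$, $I\le\langle m\rangle$ and $\psi'(3G)\le\psi(G/4)$. Part (b) gives
$$256R\ge\min\{1,M/\psi(G/4)\}.$$
Taking the supremum over all terms completes the proof. $\square$

## 4 Sharp Rates

### 4.1 Moment Conditions

We state the rates for the schedule $N(t)=n_i(t)=t$, with $n=t$. The lower bounds thus hold even though no sequence is short. The upper bounds extend to all schedules through Theorem 3.1.

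The *price* $\kappa_q(N,m)$ of an algorithm $A$ is the infimum of the $\kappa$ such that, for all large $t$,
$$R_A(N,m,\delta,\psi_{q,r})\le(\kappa r/\delta)^q\qquad\text{for all }\delta,r>0.$$
It is the factor by which the sampling error must fall below the separation. By (1), the offline algorithm run on the first $N\ge m$ rows has price at most $4N^{1/q}$ for all $q$ at once.

**Corollary 4.1** *Let $1\le q\le q'<\infty$ and $I,M\in\mathcal D$.*

***i.*** *The table $\Theta_{I,M}(g)=\frac g8\min(1,I/M)^{1/q}$ gives a consistent rule with*
$$\kappa_{q'}(I,M)\le64(k+1)^2\max(I^{1/q'},M^{1/q}).$$

***ii.*** *Every algorithm has $\kappa_{q'}(I,M)\ge I^{1/q'}/768$ and*
$$\kappa_q(I,I)\,\kappa_{q'}(I,M)\ge2^{-21}I^{1/q'}M^{1/q}. \tag{7}$$
*In particular, if $\kappa_q(4k,4k)<\infty$, then $\kappa_{q'}(I,M)\ge c\max(I^{1/q'},M^{1/q})$ for some $c>0$ independent of $I$ and $M$.*

***iii.*** *For given $I\le M$, the infimum of $\kappa_q(I,M)$ over all algorithms lies between $2^{-11}(IM)^{1/(2q)}$ and $64(k+1)^2(IM)^{1/(2q)}$.*

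For $q=q'=1$ and fixed $N$, the price is of order $m$ when $m$ is unknown and $\sqrt m$ when it is known. For $q<q'$, an algorithm that matches the offline price at order $q$ has $\kappa_{q'}(M,M)\ge cM^{1/q}$, whereas the offline price is at most $4M^{1/q'}$.

**Proof** **i.** For a table of the form $\Theta_{I,M}(g)=\omega_{I,M}\,g/8$ we have $\tau_I=\omega_{I,\langle m\rangle}\delta/64$ and $G_{I,M}\ge4\delta/\omega_{I,M}$. Therefore
$$V_\Theta(I,M,\delta,\psi_{q',r})\le\Big(\frac{64r}{\delta}\Big)^{q'}\max_{I'\le I}\max\Big\{I'\omega_{I',M}^{-q'},\ \sup_{M'}M'\omega_{I',M'}^{q'}\Big\}. \tag{8}$$
For the stated table, the first entry is at most $\max(I,M^{q'/q})$ and the second is at most $I$. Apply Theorem 3.1.

**ii.** Let $g=1/2$ and $r=3g/I^{1/q'}$. Then $\psi_{q',r}(3g)=I$, and $\psi_{q',r}(\eta)\le1/2$ for large $t$. Proposition 3.3(c) gives the first bound.

For (7), we may assume both prices finite. Take any $\kappa>\kappa_q(I,I)$ and $\kappa'>\kappa_{q'}(I,M)$. Choose a power of two $z$ with
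$$768\kappa M^{-1/q}<z\le1536\kappa M^{-1/q},$$
and powers of two $\varepsilon,g\le1/2$ with $\varepsilon/g=z$. For large $t$ both lie in $\Lambda$, and both values of $r$ below are at least $2\eta$.

If case (b) of Proposition 3.3 held, then $r=3g/M^{1/q}$ would give $1/256\le(\kappa r/\varepsilon)^q$. This implies $z\le768\kappa M^{-1/q}$, which is false. So case (a) holds. With $r=3\varepsilon/I^{1/q'}$ it gives $1/256\le(\kappa' r/g)^{q'}$, hence
$$\kappa'\ge\frac{I^{1/q'}}{768z}\ge\frac{2^{-21}I^{1/q'}M^{1/q}}{\kappa}.$$
This proves (7). The last claim follows from the first bound and from (7) at $I=4k$, since the price is non-decreasing in $I$.

**iii.** Since $\kappa_q(I,I)\le\kappa_q(I,M)$, the lower bound follows from (7) with $q'=q$. For the upper bound, use (8) with $q'=q$, with $\omega_{I',M}=\min(1,I'/M)^{1/(2q)}$, and with $\omega_{I',M'}=0$ for $M'\ne M$. $\square$

The dependence on $m$ can be reduced by accepting a worse dependence on $\delta$. The exchange rate is exact.

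**Corollary 4.2** *Let $\alpha\ge1$ and $\beta>0$. The following are equivalent for the schedule above.*

- *There are an algorithm and constants $C_N$ such that, for all $N,m$ and all large $t$, we have $R_A(N,m,\delta,\psi_{1,r})\le C_Nm^\beta r/\delta^\alpha$ for all $\delta,r>0$.*
- *$\alpha\beta\ge1$.*

**Proof** Take $\Theta_{I,M}(g)=\frac14(g/2)^\alpha M^{-1/\alpha}$. The first terms of (2) are at most $8^{\alpha+1}\langle N\rangle\langle m\rangle^{1/\alpha}r/\delta^\alpha$. An active pair has $y:=2\delta M^{1/\alpha}\le1$ and $G_{I,M}=2y^{1/\alpha}$. Its term equals $2ry^{\alpha-1/\alpha}/(2\delta)^\alpha\le r/\delta^\alpha$. This proves the bound for every $\beta\ge1/\alpha$.

Conversely, suppose the bound holds. Apply Proposition 3.3 for large $t$, with $I=4k$, $g=1/2$ and any power of two $\varepsilon\le1/2$. Case (a), with $r=3\varepsilon/I$, forces $\varepsilon\ge c_1M^{-\beta}$. Case (b), with $r=3/(2M)$, forces $\varepsilon\le c_2M^{-1/\alpha}$. The positive constants $c_1,c_2$ do not depend on $M$ or $\varepsilon$. If $\beta<1/\alpha$, then for large $M$ some $\varepsilon$ violates both inequalities. $\square$

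### 4.2 Short Sequences

For the table of Corollary 4.1.i with $q=1$, an active pair satisfies $M\le I/(2\delta)$. So for $N=m=I$, the guarantee holds however short the rows beyond position $\max(I,I/(2\delta))$ are. This horizon cannot be reduced in order without raising the price.

**Corollary 4.3** *Let $I<M$ and $\kappa\ge I$, and let $n$ be large enough in terms of $\kappa$. Consider a time in a deterministic schedule at which at least $M$ rows are observed, the first $M/2$ with length $n^2$ and the others with length $n$. Suppose that $R_A(I,M,\delta,\psi_{1,r})\le\kappa r/\delta$ for all $\delta,r>0$. Then there is a source such that:*

- *all founders lie in $1..I$, and the separation is at least $I/(3072\kappa)$;*
- *every row has $e(n^2)\le64/\sqrt n$ surely;*
- *$A$ is wrong on $1..I$ with probability at least $1/32$.*

**Proof** Let $g=1/2$, and let $\varepsilon$ be the power of two in $[I/(3072\kappa),I/(1536\kappa))$. For large $n$ we have $\varepsilon\in\Lambda$ and $r:=3\varepsilon/I\ge2\eta$. Case (a) of Proposition 3.3 would give $1/256\le6\kappa\varepsilon/I$, which is false.

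So case (b) holds. Take the source from its proof, with $\ell=n$ and $p=1/(2|B|)$. By (6) the error probability is at least $1/32$. Since $4nL\le n^2$, property 2 of Proposition 3.2 gives $e(n^2)\le\eta$. $\square$

At the optimal price $\kappa=O(M)$, the separation is at least $\delta=cI/M$ for a constant $c>0$. The first $M/2$ rows, a number of order $I/\delta$, contain every cluster and are arbitrarily accurate for large $n$. The shorter rows that follow them still cause an error.

## 5 Outlook

Three questions remain open. First, our lower bounds couple the rows. With independent rows an algorithm can try to estimate the law of the sampling error from the collection, and we do not know whether Theorem 3.2 survives. Second, that theorem compares algorithms through the accuracy of the shortest observed row. Corollary 4.3 treats one pattern of unequal lengths, but a full description for all patterns would need tables that depend on length as well as position. Third, we have not optimized the constants, and the right dependence on $k$ is unknown.
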